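# Sample Complexity Bounds for Constrained MDPs with Any Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a generative model, a discounted Markov decision process with one constraint can be learned at a near-minimax rate. Known extensions of this rate to $K$ constraints lose a factor that grows with $K$ or with the number of states. We show that no such factor is needed. Write $H=1/(1-\gamma)$. For (i) *relaxed feasibility*, we find an $\varepsilon$-optimal policy with probability $1-\delta$ from $\tilde O(SAH^3\log(1/\delta)/\varepsilon^2)$ queries. For (ii) *strict feasibility* with Slater constant $\zeta$, we use
$$O\!\left(\frac{H^5\,\big(SA\log(4/\delta)+S\log(3H)\big)}{\zeta^2\varepsilon^2}\right)$$
queries. Neither bound depends on $K$, even logarithmically. For small $\delta\le H^{-1/A}$, the second matches the single-constraint lower bound up to a universal constant, which sharpens the known result for $K=1$ as well. Our algorithm chooses its queries adaptively. We prove that this is necessary: nonadaptive algorithms lose a factor $\min\{S,\log K\}$ in both settings.

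## 1 Introduction

A controller often has to respect many budgets at once, such as a load limit on every link of a network. Constrained Markov decision processes (CMDPs) express each budget as a lower bound on an auxiliary return (Altman, 1999). The number $K$ of constraints can be very large. For example, keeping the state frequencies within a given total variation distance of a target amounts to $2^S$ linear constraints. We ask *how the number of samples needed to solve a CMDP depends on $K$* when the transitions are available only through a generative model.

Vaswani, Yang and Szepesvári (2022) settled the case $K=1$ up to logarithmic factors. With $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, their algorithm takes $\tilde O(SAH^3/\varepsilon^2)$ samples if the constraint may be violated by $\varepsilon$ (relaxed feasibility). It takes $\tilde O(SAH^5/(\zeta^2\varepsilon^2))$ samples if no violation is allowed (strict feasibility), where $\zeta$ is the Slater constant. They also proved a lower bound of the latter order.

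For general $K$, Buckley et al. (2025) extended that analysis at the cost of a factor $K$ in the relaxed setting and $K^3$ in the strict setting. They left a logarithmic dependence on $K$ as a goal for future work. HasanzadeZonuzy et al. (2021) pay a factor $S\log K$ in the relaxed setting. The strict bound of Bai et al. (2022), as rescaled by Buckley et al., is $\tilde O(KSAH^6/(\zeta^2\varepsilon^2))$. Lu (2026) obtains a logarithmic dependence on $K$ for factored CMDPs, but competes only with mixtures from a given policy library.

Two recent results without constraints are also close. Zurek and Chen (2026) prove the sharp nonadaptive rate $SAH^3\log(SA/\delta)/\varepsilon^2$ for solving an MDP at all initial states. Y. Wang (2026) shows that solving an MDP for every convex combination of $K$ rewards takes $\tilde\Theta(\min\{S,\log K\}\,SAH^3/\varepsilon^2)$ samples. The latter result can supply best responses inside a Lagrangian method, so we regard $\min\{S,\log K\}$ as the factor to beat. Our contributions are as follows.

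**A primal-dual algorithm for concave utilities.** In Section 3, we maximize any concave function of the occupancy measure that is 1-Lipschitz in total variation. Accuracy $\alpha$ takes $O(H(SA\log(4/\delta)+S\log(3H))/\alpha^2)$ queries. The output is a single stationary policy.

**Upper-bound under relaxed feasibility.** In Section 4, we obtain the rate $\tilde O(SAH^3/\varepsilon^2)$ for every $K$ and every $\varepsilon\in(0,H]$. The hidden factors involve none of $K$, $S$ and $A$.

**Upper-bound under strict feasibility.** In Section 5, we obtain the bound displayed in the abstract. It exceeds the lower bound for $K=1$ only through the additive term $S\log(3H)$.

**Lower-bound under nonadaptive sampling.** In Section 7, we show that fixing the queries in advance costs a factor $\min\{S,\log K\}$. Our bounds therefore cannot be obtained by a better analysis of the uniform-sampling algorithms above.

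**Overview of techniques.** The analysis of Buckley et al. takes a union bound over a net of Lagrange multipliers, whose size is exponential in $K$. We work instead with the linear program over occupancy measures. There the $K$ constraints are known exactly, and only the $S$ flow equations are unknown. Stochastic primal-dual methods for this program were developed by M. Wang (2020), Cheng et al. (2020) and Jin and Sidford (2020). We adopt their game and their way of extracting a policy. Their bounds scale as $H^4$ at best, because a sampled temporal difference can have second moment $H^2$.

Our main idea is to leave this second moment uncontrolled and add a small multiple of it to the Lagrangian. The added term pays for the variance in the primal regret. It also turns the dual problem into least squares, which has logarithmic regret. When the policy is extracted, a concave transformation of the value function cancels the term. This cancellation is a pointwise version of the total-variance argument of Azar et al. (2013). Squared Bellman residuals also arise in regularized Lagrangians (Nachum et al., 2019), but we are not aware of their use to obtain the $H^3$ rate.

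## 2 Problem Formulation

A CMDP has a state set $\mathcal S$, an action set $\mathcal A$, a transition kernel $\mathcal P$, an initial distribution $\rho$ and a discount factor $\gamma\in[0,1)$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $D=SA$. The reward is $r\in[0,1]^{\mathcal X}$, the constraint rewards are $c_1,\dots,c_K\in[0,1]^{\mathcal X}$, and the thresholds are $b_1,\dots,b_K\in[0,H]$. With $V_f^\pi(\rho)=\mathbb E^\pi\sum_{t\ge0}\gamma^tf(s_t,a_t)$, the problem is
$$\max_\pi V_r^\pi(\rho)\quad\text{s.t.}\quad V_{c_i}^\pi(\rho)\ge b_i\ \text{ for all } i. \tag{1}$$
We assume that (1) is feasible and write $V_r^*(\rho)$ for its value. The Slater constant is $\zeta=\max_\pi\min_i(V^\pi_{c_i}(\rho)-b_i)\in[0,H]$.

As in Vaswani et al. (2022), only $\mathcal P$ is unknown. A query at $x\in\mathcal X$ returns an independent draw from $\mathcal P(\cdot|x)$. We consider two requirements on the output $\hat\pi$.

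**Relaxed feasibility:**
$$V_r^{\hat\pi}(\rho)\ge V_r^*(\rho)-\varepsilon,\qquad V_{c_i}^{\hat\pi}(\rho)\ge b_i-\varepsilon\ \text{ for all } i. \tag{2}$$

**Strict feasibility:**
$$V_r^{\hat\pi}(\rho)\ge V_r^*(\rho)-\varepsilon,\qquad V_{c_i}^{\hat\pi}(\rho)\ge b_i\ \text{ for all } i. \tag{3}$$

Let $\Delta_{\mathcal X}$ be the probability simplex on $\mathcal X$. The occupancy measure of a policy is $\mu^\pi(x)=(1-\gamma)\sum_t\gamma^t\Pr^\pi[(s_t,a_t)=x]$, so $V_f^\pi(\rho)=H\langle f,\mu^\pi\rangle$. To a transition from $x=(s,a)$ to $s'$ we attach the vector
$$z=z(x,s')=(1-\gamma)\rho+\gamma e_{s'}-e_s\in\mathbb R^{\mathcal S},$$
where $e$ denotes a standard basis vector. Since $z$ is a difference of two probability vectors,
$$\|z\|_2^2\le2,\qquad |\langle z,v\rangle|\le H\ \text{ for all } v\in[0,H]^{\mathcal S}. \tag{4}$$

For $\mu\in\Delta_{\mathcal X}$, let $\mathbb E_\mu$ denote expectation over $x\sim\mu$ and $s'\sim\mathcal P(\cdot|x)$. Let $\pi_\mu(a|s)\propto\mu(s,a)$, taken uniform at states of zero mass. The occupancy measures of all policies form the polytope $\mathcal M=\{\mu\in\Delta_{\mathcal X}:\mathbb E_\mu z=0\}$ (Altman, 1999). We also write
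$$\mathrm{TV}(\mu,\mu')=\max_{f\in[0,1]^{\mathcal X}}\langle f,\mu-\mu'\rangle,\qquad G(\mu)=\min_i\big(\langle c_i,\mu\rangle-b_i/H\big),\qquad \theta^*=V_r^*(\rho)/H.$$

## 3 Methodology

Call $F:\Delta_{\mathcal X}\to\mathbb R$ a *utility* if it has a supergradient in $[0,1]^{\mathcal X}$ at every point. That is, for each $\mu$ there is $f\in[0,1]^{\mathcal X}$ such that $F(\mu')\le F(\mu)+\langle f,\mu'-\mu\rangle$ for all $\mu'$. A utility is concave and 1-Lipschitz in total variation. The function $G$ is a utility for every $K$, and this is the only property of the constraints that our upper bounds use.

Algorithm 1 takes a utility $F$, a closed convex set $\mathcal C\subseteq\Delta_{\mathcal X}$, an accuracy $\alpha\in(0,1]$ and a confidence parameter $\delta\in(0,1)$. Its parameters are
$$\kappa=\frac{\alpha}{30H},\qquad \eta=\frac{\kappa}{10},\qquad \Gamma=D\log\frac4\delta+S\log(3H),\qquad T=\left\lceil\frac{700H\Gamma}{\alpha^2}\right\rceil. \tag{5}$$
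The primal regularizer is the negative Bose–Einstein entropy,
$$\Psi(\mu)=\sum_x\psi(D\mu(x)),\qquad \psi(p)=p\log p-(1+p)\log(1+p).$$

---

**Algorithm 1: Primal-dual method with a second-moment penalty**

**Input:** $F,\mathcal C,\alpha,\delta$. For $t=1,\dots,T$:

1. Primal update: $\mu_t=\arg\max_{\mu\in\mathcal C}\ \eta\sum_{k<t}\langle g_k,\mu\rangle-\Psi(\mu)$.
2. Dual update: $v_t=\arg\min_{v\in[0,H]^{\mathcal S}}\ \sum_{k<t}\ell_k(v)+\|v\|_2^2/(\kappa H^2)$.
3. Set $q_t(x)=\frac12\mu_t(x)+\frac1{2D}$. Draw $x_t\sim q_t$ and query $s_t'\sim\mathcal P(\cdot|x_t)$.
4. Set $z_t=z(x_t,s_t')$, $\ y_t=\langle z_t,v_t\rangle$ and $\omega_t=\mu_t(x_t)/q_t(x_t)\in[0,2]$.
5. With $f_t\in[0,1]^{\mathcal X}$ a supergradient of $F$ at $\mu_t$, set
$$g_t=f_t+\frac{y_t+\eta y_t^2}{q_t(x_t)}\,e_{x_t},\qquad \ell_t(v)=\omega_t\big(\langle z_t,v\rangle+\kappa\langle z_t,v\rangle^2\big).$$

**Output:** $\bar\mu=\frac1T\sum_t\mu_t$, the policy $\hat\pi=\pi_{\bar\mu}$, and the number $\hat R=-\frac1T\sum_t\ell_t(v_t)$.

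---

Each round makes one query and solves two convex programs, which we assume is done exactly. The dual update is online ridge regression. The bonus $\eta y_t^2$ plays the role of the confidence bonus in Exp3.P (Auer et al., 2002). Replacing Shannon entropy to save a factor $\log D$ is an idea of Audibert and Bubeck (2009). We chose $\Psi$ so that the resulting variance term has the same form as the penalty in $\ell_t$.

The average $\bar\mu$ need not be an occupancy measure. Let $\mathcal V\subset[0,H]^{\mathcal S}$ be the grid of vectors whose entries are multiples of $H/\lceil H\rceil$. Its spacing is at most 1, and $|\mathcal V|\le(3H)^S$. Define the *flow residual*
$$\mathcal R(\mu)=\max_{v\in\mathcal V}\ -\mathbb E_\mu\big[\langle z,v\rangle+4\kappa\langle z,v\rangle^2\big]. \tag{6}$$
It is convex in $\mu$, and it is nonnegative because $0\in\mathcal V$.

**Theorem 1 (Guarantees for the primal-dual algorithm).** *Suppose $\mathcal M\cap\mathcal C\neq\emptyset$, and let $F^*=\max_{\mathcal M\cap\mathcal C}F$. Algorithm 1 makes $T$ queries and returns $\bar\mu\in\mathcal C$. With probability at least $1-\delta$,*
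$$\mathcal R(\bar\mu)\le\hat R+\alpha\qquad\text{and}\qquad F(\bar\mu)\ge F^*+\hat R-\alpha. \tag{7}$$
*Whenever (7) holds, $F(\mu^{\hat\pi})\ge F^*-3\alpha$.*

The proof is in Appendix A. The residual itself need not be small. By (7), any violation of the flow equations is matched by a surplus in utility, and this surplus covers the loss in passing from $\bar\mu$ to a policy.

## 4 Upper-bound under Relaxed Feasibility

For a level $\theta$, consider the utility
$$F_\theta(\mu)=\min\{\langle r,\mu\rangle-\theta,\ G(\mu)\}.$$
If $\theta^*$ were known, one run of Algorithm 1 on $F_{\theta^*}$ would give (2). We find a suitable level by searching over the weight placed on the reward. To tolerate failed runs, we use a multiplicative-weights form of binary search with errors, a problem that goes back to Rivest et al. (1980). Set
$$\alpha=\frac{\varepsilon}{11H},\qquad J=\lceil\log_2(1/\alpha)\rceil,\qquad L=\lceil\log_2(J+1)\rceil,\qquad \delta'=\frac{(\delta/2)^{1/L}}{22},$$
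and let $\mathcal C_G=\{\mu\in\Delta_{\mathcal X}:G(\mu)\ge0\}$.

---

**Algorithm 2: Level search**

Set $W_0=\dots=W_J=1$. For $k=1,\dots,8L$:

1. Choose $j_k$ such that $\sum_{j\le j_k}W_j$ and $\sum_{j\ge j_k}W_j$ are both at least $\frac12\sum_jW_j$. Put $w_k=2^{-j_k}$.
2. Run Algorithm 1 on $(w_k\langle r,\cdot\rangle,\mathcal C_G,\alpha,\delta')$, and denote its outputs $(\bar\mu,\hat R)$ by $(\nu_k,R_k)$.
3. Record $U_k=\langle r,\nu_k\rangle-(R_k-\alpha)/w_k$.
4. If $R_k>2\alpha$, call the run *high* and halve $W_j$ for all $j\le j_k$. Otherwise, call it *low* and halve $W_j$ for all $j\ge j_k$.

Let $\theta$ be the $(L+1)$-th smallest of the $U_k$.

**Output:** the policy returned by Algorithm 1 on $(F_\theta,\Delta_{\mathcal X},\alpha,\delta/2)$.

---

**Theorem 2.** *For every $K$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, Algorithm 2 returns a stationary policy that satisfies (2) with probability at least $1-\delta$. It makes*
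$$O\!\left(\frac{H^3}{\varepsilon^2}\Big[SA\log\frac2\delta+L\,S\big(A+\log(3H)\big)\Big]\right)$$
*queries, where $L=O(\log\log(11H/\varepsilon))$.*

*Proof sketch.* By (7), each successful run has $U_k\ge\theta^*$. Few runs fail, so $\theta\ge\theta^*$. The search also produces a high run and a low run whose mixture has reward at least $\theta$ and residual $O(\alpha)$, apart from one simple boundary case. Hence some policy has $F_\theta\ge-8\alpha$, and the last run loses at most $3\alpha$ more. The full proof is in Appendix B. ∎

Theorem 2 removes the factor $K$ from the bound of Buckley et al. (2025) and needs no Slater condition.

## 5 Upper-bound under Strict Feasibility

Suppose $\zeta>0$. Following Vaswani et al. (2022), we tighten the constraints by a margin of order $\varepsilon\zeta/H$. We enforce the tightened constraints through an exact penalty, so one run suffices. Set
$$\bar\zeta=\frac\zeta H,\qquad \alpha=\frac{\bar\zeta\varepsilon}{24H},\qquad \tau=12\alpha,\qquad F(\mu)=\frac{\bar\zeta}4\langle r,\mu\rangle+\frac12\min\{G(\mu)-\tau,\,0\}. \tag{8}$$

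**Theorem 3.** *For every $K$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, Algorithm 1 with the choices (8) and $\mathcal C=\Delta_{\mathcal X}$ returns a stationary policy that satisfies (3) with probability at least $1-\delta$. It makes*
$$O\!\left(\frac{H^5}{\zeta^2\varepsilon^2}\Big[SA\log\frac4\delta+S\log(3H)\Big]\right)$$
*queries. The same holds with $\zeta$ replaced throughout by any positive lower bound on it.*

*Proof sketch.* Mixing an optimal policy with a little of a Slater policy gives margin $\tau$ at a small loss of reward. This bounds $F^*$ from below. Conversely, violating the constraints by $g$ gains at most $g/\bar\zeta$ in normalized reward, which the penalty outweighs. So every $3\alpha$-maximizer of $F$ over $\mathcal M$ is feasible and $\varepsilon$-optimal. The full proof is in Appendix C. ∎

Appendix F estimates $\zeta$ within a factor of two, again at a cost independent of $K$.

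To assess these bounds, we use Theorem 8 of Vaswani et al. (2022). It applies when $\gamma$ exceeds a threshold $\gamma_0\in(1-1/\log S,1)$ and $\varepsilon,\delta$ are small enough. It states that any algorithm achieving (3) with probability $1-\delta$ needs
$$\Omega\!\left(\frac{SAH^5\log(1/(4\delta))}{\zeta^2\varepsilon^2}\right)$$
queries in the worst case, already for $K=1$. In this range, Theorem 3 is optimal up to a universal constant whenever $\delta\le H^{-1/A}$, and up to a factor $O(1+\log(3H)/A)$ in general.

An algorithm for (2), run with accuracy $\varepsilon'=\varepsilon\zeta/(2H)$ and thresholds $b_i+\varepsilon'$, achieves (3). The same lower bound therefore shows that the first term in Theorem 2 is necessary.

## 6 Bounding the Rounding and Concentration Terms

Theorem 1 rests on two regret bounds and on the two lemmas of this section, which are proved in Appendix D. The first lemma is the source of the $H^3$ rate.

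**Lemma 4 (Rounding).** *If $\kappa H\le1/30$, then every $\mu\in\Delta_{\mathcal X}$ satisfies*
$$\mathrm{TV}(\mu,\mu^{\pi_\mu})\le\mathcal R(\mu)+26\kappa H.$$
*With the parameters (5), the last term is at most $\alpha$.*

Bounding the square in (6) by $H^2$ would give an error of order $\kappa H^2$. That would force $\kappa$ to be $H$ times smaller and $T$ to be $H$ times larger. The usual total-variance bound does not apply, because $\mu$ need not be an occupancy measure. Instead we test (6) against $V-8\kappa V^2$, where $V$ is a value function of $\pi_\mu$. The curvature of this transformation cancels the square on each individual transition.

The second lemma contains all the probabilistic estimates. Neither of its parts involves the rewards or the constraints.

**Lemma 5 (Concentration).** *Fix $\mu^\circ\in\mathcal M$. In Algorithm 1, each of the following holds with probability at least $1-\delta/2$:*
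$$\sum_{t=1}^T\frac{\mu^\circ(x_t)}{q_t(x_t)}(y_t+\eta y_t^2)\ge-\frac{2D}\eta\log\frac2\delta, \tag{9}$$
$$\sum_{t=1}^T\ell_t(v)\le T\,\mathbb E_{\bar\mu}\big[\langle z,v\rangle+4\kappa\langle z,v\rangle^2\big]+\frac\Gamma\kappa\quad\text{for all }v\in\mathcal V. \tag{10}$$

## 7 Lower-bound under Nonadaptive Sampling

Call an algorithm *nonadaptive* if it fixes the number of queries at every pair before seeing any sample. These numbers may be random and may depend on all the known data and on $\zeta$. The output may be any randomized, history-dependent policy. The algorithms of Vaswani et al. (2022) and Buckley et al. (2025) are nonadaptive.

**Theorem 6.** *Let $S\ge16$, $A\ge2$, $K\ge2$, $\gamma\ge1/2$ and $0<\varepsilon\le H/2000$. Consider nonadaptive algorithms that succeed with probability at least $3/4$ on all CMDPs of these dimensions.*

*(i) Achieving (2) requires $\Omega\big(\min\{S,\log K\}\,SAH^3/\varepsilon^2\big)$ queries in expectation in the worst case.*

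*(ii) For each $\zeta\in(0,H/48]$, achieving (3) on CMDPs with Slater constant $\zeta$ requires $\Omega\big(\min\{S,\log K\}\,SAH^5/(\zeta^2\varepsilon^2)\big)$ queries in expectation in the worst case.*

In the hard instance (Appendix E), all reward passes through one hidden state-action pair. This pair leaks slowly into $2k$ absorbing states, where $k$ is of order $\min\{S,\log K\}$. The constraints force the policy to offset the imbalance among these states, so the learner must estimate a $k$-dimensional distribution. An adaptive learner pays for this at one pair. A nonadaptive learner must pay at every pair that could be the hidden one.

## 8 Discussion

With adaptive queries, the sample complexity of a CMDP has an upper bound that is independent of the number of constraints and nearly matches the lower bound for one constraint. Since our proofs use only that $G$ is a utility, they also cover compact infinite families of constraints.

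Some gaps remain. We do not know whether the additive term $S\log(3H)$, or the factor $L$ in the second term of Theorem 2, is necessary. We have not given a nonadaptive algorithm that matches Theorem 6. Finally, independence of $K$ uses the assumption that the constraint rewards are known, and we make no claim when they too must be estimated.

## References

- E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. G. Azar, R. Munos and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Q. Bai, A. S. Bedi, M. Agarwal, A. Koppel and V. Aggarwal. Achieving zero constraint violation for constrained reinforcement learning via primal-dual approach. AAAI, 2022.
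- M. Buckley, K. Papathanasiou and A. Spanopoulos. Primal-dual sample complexity bounds for constrained Markov decision processes with multiple constraints. arXiv:2503.06751, 2025.
- C.-A. Cheng, R. Tachet des Combes, B. Boots and G. Gordon. A reduction from reinforcement learning to no-regret online learning. AISTATS, 2020.
- A. HasanzadeZonuzy, D. Kalathil and S. Shakkottai. Model-based reinforcement learning for infinite-horizon discounted constrained Markov decision processes. IJCAI, 2021.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- Y. Jin and A. Sidford. Efficiently solving MDPs with stochastic mirror descent. ICML, 2020.
- C. Lu. A minimax theory for strictly feasible reinforcement learning in factored CMDPs. arXiv:2612.09261, 2026.
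- O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li and D. Schuurmans. AlgaeDICE: Policy gradient from arbitrary experience. Preprint, 2019.
- R. Rivest, A. Meyer, D. Kleitman, K. Winklmann and J. Spencer. Coping with errors in binary search procedures. *J. Comput. Syst. Sci.*, 1980.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. Vaswani, L. F. Yang and Cs. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. NeurIPS, 2022. arXiv:2206.06270.
- M. Wang. Randomized linear programming solves the Markov decision problem in nearly linear (sometimes sublinear) time. *Math. Oper. Res.*, 2020.
- Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
- M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

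---

# Supplementary material

## Organization of the Appendix

- A: Proofs for the primal-dual algorithm
- B: Proof of Theorem 2
- C: Proof of Theorem 3
- D: Rounding and concentration proofs
- E: Lower bound
- F: Estimating $\zeta$

Throughout, we use $\kappa H\le1/30$, $\eta H\le1/300$ and the inequalities
$$e^u\le1+u+u^2\quad(|u|\le1),\qquad -\log(1-u)\le u+u^2\quad(u\le1/2). \tag{11}$$

## A Proofs for the primal-dual algorithm

**Proof of Theorem 1.** Let $\mu^\circ$ maximize $F$ over $\mathcal M\cap\mathcal C$. By Lemma 5, both (9) and (10) hold with probability at least $1-\delta$. We work on this event.

*The residual.* For each $v\in\mathcal V$, inequality (10) and the dual regret bound (Lemma 8 below) give
$$-\mathbb E_{\bar\mu}\big[\langle z,v\rangle+4\kappa\langle z,v\rangle^2\big]\le-\frac1T\sum_t\ell_t(v)+\frac\Gamma{\kappa T}\le\hat R+\frac{4\Gamma}{\kappa T}\le\hat R+\frac{120}{700}\alpha.$$
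Maximizing over $v$ proves the first part of (7).

*The utility.* By the definition of $g_t$,
$$\langle g_t,\mu^\circ-\mu_t\rangle=\langle f_t,\mu^\circ-\mu_t\rangle+\frac{\mu^\circ(x_t)}{q_t(x_t)}(y_t+\eta y_t^2)-\omega_t(y_t+\eta y_t^2).$$
Sum over $t$, and apply (9) and the primal regret bound (Lemma 7 below). This gives
$$\sum_t\langle f_t,\mu^\circ-\mu_t\rangle\le\sum_t\omega_t(y_t+10\eta y_t^2)+\frac{2D}\eta\log\frac4\delta+8\eta T.$$
Since $\kappa=10\eta$, the first sum on the right equals $-T\hat R$. The left side is at least $\sum_t(F^*-F(\mu_t))\ge T(F^*-F(\bar\mu))$, by the supergradient inequality and concavity. Therefore
$$F^*-F(\bar\mu)\le-\hat R+\frac{2\Gamma}{\eta T}+8\eta\le-\hat R+\frac67\alpha+\frac8{300}\alpha\le-\hat R+\alpha.$$

*The policy.* By Lemma 4 and (7),
$$F(\mu^{\hat\pi})\ge F(\bar\mu)-\mathrm{TV}(\bar\mu,\mu^{\hat\pi})\ge(F^*+\hat R-\alpha)-(\hat R+2\alpha)=F^*-3\alpha.\qquad∎$$

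**Lemma 7 (Primal regret).** *On every sample path and for all $\mu\in\mathcal C$,*
$$\sum_t\langle g_t,\mu-\mu_t\rangle\le\frac{2D\log2}\eta+8\eta T+9\eta\sum_t\omega_ty_t^2.$$

*Proof.* We have $\psi(0)=0$ and $\psi'(p)=\log\frac p{1+p}$, so $\psi$ is nonpositive and strictly convex. By Jensen's inequality, $\Psi\ge D\psi(1)=-2D\log2$ on the simplex. The convex conjugate of $\psi$ is $\psi^*(\lambda)=-\log(1-e^\lambda)$ for $\lambda<0$.

*A one-dimensional bound.* Let $B(p',p)=\psi(p')-\psi(p)-\psi'(p)(p'-p)$. Suppose $p>0$ and $|a|(1+p)\le1/3$. Put $u=p(e^a-1)$, so that $|u|\le\frac43p|a|<\frac12$. Then, by (11),
$$\begin{aligned}\sup_{p'\ge0}\big[a(p'-p)-B(p',p)\big]&=\psi^*(\psi'(p)+a)-\psi^*(\psi'(p))-ap\\&=-\log(1-u)-ap\\&\le pa^2+u^2\ \le\ 2p(1+p)a^2.\end{aligned}\tag{12}$$

*One round.* Let $\Phi_t(\mu)=\eta\sum_{k\le t}\langle g_k,\mu\rangle-\Psi(\mu)$, so $\mu_t$ maximizes $\Phi_{t-1}$ on $\mathcal C$. Coordinates that vanish on all of $\mathcal C$ contribute nothing, and we omit them from the sums below. On the other coordinates $\mu_t$ is positive, because $\psi'(0+)=-\infty$.

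Write $p_x=D\mu_t(x)$ and $a_x=\eta g_t(x)/D$. First-order optimality of $\mu_t$ gives, for $\mu\in\mathcal C$,
$$\Phi_t(\mu)\le\Phi_{t-1}(\mu_t)+\eta\langle g_t,\mu_t\rangle+\sum_x\big[a_x(D\mu(x)-p_x)-B(D\mu(x),p_x)\big]. \tag{13}$$
Put $\tilde y_t=y_t+\eta y_t^2$, so that $|\tilde y_t|\le1.01|y_t|$ by (4). Since $q_t(x)=(1+p_x)/(2D)$,
$$a_x=\frac{\eta f_t(x)}D+\mathbf 1[x=x_t]\frac{2\eta\tilde y_t}{1+p_x},\qquad \omega_t=\frac{2p_{x_t}}{1+p_{x_t}}.$$
As $1+p_x\le2D$, we have $|a_x|(1+p_x)\le2\eta+2.02\eta H\le1/3$, so (12) applies. Also $\sum_xp_x(1+p_x)\le2D^2$. Hence the last sum in (13) is at most
$$4\cdot2D^2\cdot\frac{\eta^2}{D^2}+16\eta^2\tilde y_t^2\,\frac{p_{x_t}}{1+p_{x_t}}\le8\eta^2+9\eta^2\omega_ty_t^2.$$

*Summation.* Maximize (13) over $\mu$ and telescope over $t$. The claim follows from $\max_{\mathcal C}\Phi_0\le2D\log2$ and $\Phi_T(\mu)\ge\eta\sum_t\langle g_t,\mu\rangle$. ∎

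**Lemma 8 (Dual regret).** *On every sample path and for all $v\in[0,H]^{\mathcal S}$, we have $\sum_t(\ell_t(v_t)-\ell_t(v))\le3\Gamma/\kappa$.*

*Proof.* This is the standard log-determinant argument (see Hazan et al., 2007). Define
$$\Sigma_t=\frac{I}{\kappa^2H^2}+\sum_{k\le t}\omega_kz_kz_k^\top,\qquad Q_t(v)=\frac{\|v\|_2^2}{\kappa H^2}+\sum_{k\le t}\ell_k(v).$$
The function $Q_t$ is quadratic with Hessian $2\kappa\Sigma_t$, and $v_t$ minimizes $Q_{t-1}$ on the box. So, for $v$ in the box,
$$\begin{aligned}Q_t(v)&\ge Q_{t-1}(v_t)+\ell_t(v_t)+\langle\nabla\ell_t(v_t),v-v_t\rangle+\kappa\|v-v_t\|_{\Sigma_t}^2\\&\ge Q_{t-1}(v_t)+\ell_t(v_t)-\frac1{4\kappa}\|\nabla\ell_t(v_t)\|^2_{\Sigma_t^{-1}}.\end{aligned}$$
Here $\nabla\ell_t(v_t)=\omega_t(1+2\kappa y_t)z_t$ and $\omega_t(1+2\kappa y_t)^2\le4$. Thus
$$\tfrac14\|\nabla\ell_t(v_t)\|^2_{\Sigma_t^{-1}}\le\omega_tz_t^\top\Sigma_t^{-1}z_t=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$
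Now telescope, using $\min Q_0=0$ and $\|v\|_2^2\le SH^2$. By (4), $\operatorname{tr}(\Sigma_T-\Sigma_0)\le4T$, so the AM–GM inequality gives
$$\sum_t(\ell_t(v_t)-\ell_t(v))\le\frac S\kappa\left[1+\log\Big(1+\frac{4T\kappa^2H^2}S\Big)\right].$$
Since $T\le701H\Gamma/\alpha^2$ and $\Gamma\ge S$, the argument of the logarithm is at most $6H\Gamma/S$. Finally, $S\log(6H\Gamma/S)=S\log(3H)+S\log(2\Gamma/S)\le2\Gamma$. ∎

## B Proof of Theorem 2

By Lemma 9 below, with probability at least $1-\delta/2$ we have $\theta\ge\theta^*$ and $\max_{\mathcal M}F_\theta\ge-8\alpha$. The last run uses fresh samples. By Theorem 1, with conditional probability at least $1-\delta/2$ its output satisfies $F_\theta(\mu^{\hat\pi})\ge-11\alpha=-\varepsilon/H$. Multiplying by $H$ gives (2).

Each of the $8L$ search runs has
$$\Gamma=D\log88+\frac DL\log\frac2\delta+S\log(3H),$$
and the last run has $\Gamma=D\log(8/\delta)+S\log(3H)$. A run makes $O(H^3\Gamma/\varepsilon^2)$ queries. Summing over the runs gives the stated bound. ∎

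**Lemma 9 (The level is nearly attainable).** *With probability at least $1-\delta/2$, the level in Algorithm 2 satisfies $\theta\ge\theta^*$ and $\max_{\mathcal M}F_\theta\ge-8\alpha$.*

*Proof.* Call a search run *good* if (7) holds for it. Given the past, each run fails to be good with probability at most $\delta'$. So $L$ or more runs fail with probability at most
$$\binom{8L}L(\delta')^L\le(8e\delta')^L\le\delta/2.$$
Assume that fewer than $L$ runs fail.

*The level is high enough.* In run $k$ we have $F^*=w_k\theta^*$. For a good run, (7) therefore gives $U_k\ge\theta^*$. One of the $L+1$ smallest values of $U_k$ belongs to a good run, so $\theta\ge\theta^*$.

*Retained runs.* Call a run *retained* if it is good and $U_k\ge\theta$. At most $2L$ runs are not retained. All runs use the same $\kappa$, and hence the same function $\mathcal R$. A retained run satisfies
$$\nu_k\in\mathcal C_G,\qquad 0\le\mathcal R(\nu_k)\le R_k+\alpha,\qquad \langle r,\nu_k\rangle\ge\theta+\frac{R_k-\alpha}{w_k}. \tag{14}$$
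Each run multiplies $\sum_jW_j$ by at most $3/4$. So every $W_j$ is halved at least $8L\log_2(4/3)-\log_2(J+1)>2L$ times. In particular, every $W_j$ is halved by some retained run.

Let $j^+$ be the largest index $j_k$ among retained high runs, with $j^+=-1$ if there are none. We have $j^+<J$. Otherwise $w_k\le\alpha$ and $R_k>2\alpha$ for some retained run, and (14) would give $\langle r,\nu_k\rangle>\theta+1\ge1$.

Consider a retained run $k$ that halves $W_{j^++1}$. It cannot be high, by the choice of $j^+$. So it is low, and $j_k\le j^++1$. By (14), $-\alpha\le R_k\le2\alpha$, and hence
$$\mathcal R(\nu_k)\le3\alpha,\qquad \langle r,\nu_k\rangle\ge\theta-2\alpha/w_k.$$

*Case $j^+=-1$.* Here $w_k=1$, so $F_\theta(\nu_k)\ge-2\alpha$. By Lemma 4, the occupancy measure of $\pi_{\nu_k}$ has $F_\theta\ge-6\alpha$.

*Case $j^+\ge0$.* Let $h$ be a retained high run with $j_h=j^+$. Then $w_k\ge w_h/2$. Define
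$$\lambda=\frac{4\alpha}{R_h+3\alpha}\in(0,1),\qquad \nu=\lambda\nu_h+(1-\lambda)\nu_k\in\mathcal C_G.$$
By (14) and the convexity of $\mathcal R$,
$$\langle r,\nu\rangle-\theta\ge\frac{\lambda(R_h-\alpha)-4\alpha(1-\lambda)}{w_h}=0,\qquad \mathcal R(\nu)\le\lambda(R_h+\alpha)+3\alpha\le7\alpha.$$
Thus $F_\theta(\nu)\ge0$. By Lemma 4, the occupancy measure of $\pi_\nu$ has $F_\theta\ge-8\alpha$. ∎

## C Proof of Theorem 3

The function $F$ in (8) is a minimum of affine functions with slopes in $[0,1]^{\mathcal X}$, so it is a utility. Let $\mu^*\in\mathcal M$ be optimal for (1), and let $\mu^c\in\mathcal M$ satisfy $G(\mu^c)\ge\bar\zeta$. The existence of $\mu^c$ is all that we use about $\zeta$.

Since $\tau/\bar\zeta=\varepsilon/(2H)\le1/2$, the point $\mu^\circ=(1-\tau/\bar\zeta)\mu^*+(\tau/\bar\zeta)\mu^c$ lies in $\mathcal M$. By concavity, $G(\mu^\circ)\ge\tau$. Also $\langle r,\mu^\circ\rangle\ge\theta^*-\tau/\bar\zeta$. Hence $F^*\ge(\bar\zeta\theta^*-\tau)/4$.

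Write $\hat\mu=\mu^{\hat\pi}$ and $\hat\theta=\langle r,\hat\mu\rangle$. By Theorem 1, with probability at least $1-\delta$ we have $F(\hat\mu)\ge F^*-\tau/4$. This implies
$$\bar\zeta(\hat\theta-\theta^*)+2\min\{G(\hat\mu)-\tau,0\}\ge-2\tau. \tag{15}$$

*Reward.* The minimum in (15) is nonpositive, so $\hat\theta\ge\theta^*-2\tau/\bar\zeta=\theta^*-\varepsilon/H$.

*Feasibility.* Suppose $G(\hat\mu)=-g<0$. Then (15) gives $\bar\zeta(\hat\theta-\theta^*)\ge2g$. On the other hand, the mixture that puts weight $g/(g+\bar\zeta)$ on $\mu^c$ and the rest on $\hat\mu$ is feasible for (1). Its reward is at least $\hat\theta-g/\bar\zeta$, so $\bar\zeta(\hat\theta-\theta^*)\le g$. This is a contradiction, and therefore $G(\hat\mu)\ge0$.

The query bound follows from (5), since $H/\alpha^2=576H^5/(\zeta^2\varepsilon^2)$. ∎

## D Rounding and concentration proofs

**Proof of Lemma 4.** Fix $f\in[0,1]^{\mathcal X}$. Let $\pi=\pi_\mu$, and let $V\in[0,H]^{\mathcal S}$ be the value function of $\pi$ for the reward $f$. Define
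$$\beta=8\kappa,\qquad \phi(u)=u-\beta u^2,\qquad v(s)=\phi(V(s)).$$
Since $2\beta H\le1$, the map $\phi$ is nondecreasing and 1-Lipschitz on $[0,H]$, and $0\le v\le V$.

*A bound for each transition.* For a transition $(s,a,s')$, put $d=\gamma V(s')-V(s)$. Direct expansion gives
$$\langle z,v\rangle=\big[\phi(\gamma V(s'))-\phi(V(s))\big]+m-n,$$
where
$$m=(1-\gamma)\langle\rho,v\rangle\in[0,1],\qquad n=\beta\gamma(1-\gamma)V(s')^2\in[0,1].$$
The bracket equals $(1-2\beta V(s))d-\beta d^2$. Its absolute value is at most $|d|$, by the Lipschitz property. Hence
$$4\kappa\langle z,v\rangle^2\le4\kappa(|d|+1)^2\le\beta d^2+\beta.$$
On adding, the terms in $d^2$ cancel:
$$\langle z,v\rangle+4\kappa\langle z,v\rangle^2\le(1-2\beta V(s))\,d+m+\beta. \tag{16}$$

*Averaging.* Under $\mathbb E_\mu$, the action given $s$ has law $\pi(\cdot|s)$. The Bellman equation therefore gives
$$\mathbb E_\mu[d\mid s]=-\sum_a\pi(a|s)f(s,a)\in[-1,0].$$
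Moreover, $m\le(1-\gamma)\langle\rho,V\rangle=\langle f,\mu^\pi\rangle$. Taking expectations in (16),
$$\mathbb E_\mu\big[\langle z,v\rangle+4\kappa\langle z,v\rangle^2\big]\le\langle f,\mu^\pi-\mu\rangle+16\kappa H+8\kappa.$$

*Passing to the grid.* Round the entries of $v$ independently and without bias to neighbouring grid values. Call the result $\tilde v\in\mathcal V$. For fixed $z$, the variable $\langle z,\tilde v\rangle$ has mean $\langle z,v\rangle$ and variance at most $\|z\|_2^2/4\le1/2$. So replacing $v$ by $\tilde v$ increases the left side above by at most $2\kappa$ on average, and hence for at least one realization. It follows that
$$\mathcal R(\mu)\ge\langle f,\mu-\mu^\pi\rangle-26\kappa H.$$
Maximizing over $f$ completes the proof. ∎

**Proof of Lemma 5.** Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds, which determine $\mu_t$ and $v_t$.

*Inequality (9).* Put $\omega_t^\circ=\mu^\circ(x_t)/q_t(x_t)\in[0,2D]$ and $Z_t=\eta\omega_t^\circ y_t/(2D)$. Because $\mu^\circ\in\mathcal M$,
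$$\mathbb E_tZ_t=\frac\eta{2D}\langle\mathbb E_{\mu^\circ}z,v_t\rangle=0.$$
Also $|Z_t|\le\eta H\le1/2$ and $Z_t^2\le\eta^2\omega_t^\circ y_t^2/(2D)$. By (11),
$$\exp\Big(-\frac\eta{2D}\omega_t^\circ(y_t+\eta y_t^2)\Big)\le e^{-Z_t-Z_t^2}\le1-Z_t.$$
The product of the left sides over $t$ therefore has expectation at most 1. Markov's inequality gives (9).

*Inequality (10).* Fix $v\in\mathcal V$, and now put $Z_t=\kappa\ell_t(v)$. By (4) and $\omega_t\le2$, we have $|Z_t|\le1$ and
$$Z_t^2\le2(1+\kappa H)^2\kappa^2\omega_t\langle z_t,v\rangle^2\le3\kappa^2\omega_t\langle z_t,v\rangle^2.$$
For any function $h$, $\mathbb E_t[\omega_th(z_t)]=\mathbb E_{\mu_t}h(z)$. So (11) gives
$$\mathbb E_te^{Z_t}\le\exp\Big(\kappa\,\mathbb E_{\mu_t}\big[\langle z,v\rangle+4\kappa\langle z,v\rangle^2\big]\Big).$$
Apply Markov's inequality to the resulting supermartingale at level $\delta/(2|\mathcal V|)$, and take a union bound over $\mathcal V$. Since $\sum_t\mathbb E_{\mu_t}=T\,\mathbb E_{\bar\mu}$ and $\log(2|\mathcal V|/\delta)\le\Gamma$, this proves (10). ∎

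## E Lower bound

We prove Theorem 6. Hiding a distribution over absorbing states, and testing it with exponentially many rewards, is a device from reward-free and multi-objective lower bounds (C. Jin et al., 2020; Y. Wang, 2026). Here the control states and the constraints make a single output policy reveal that distribution.

**Hard instance.** Let $k=\min\{\lfloor\log_2K\rfloor,\lfloor S/8\rfloor\}$. The states are an initial state $o$, a sink, control states $u_1,\dots,u_k$, leaves $l_1^\pm,\dots,l_k^\pm$, and $S-2-3k\ge S/2$ candidate states. The sink, the control states and the leaves are absorbing.

Fix $\beta\in(0,1/2]$ and $\chi\in(0,1]$, to be chosen below. An instance is indexed by a pair $x^*=(s^*,a^*)$ with $s^*$ a candidate, and by $\sigma\in\{\pm1\}^k$. Its transitions are as follows.

- From $o$, every action leads to $s^*$ with probability $1/2$, and to each $u_j$ with probability $1/(2k)$.
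- From $x^*$, the process stays at $s^*$ with probability $\gamma$, and moves to $l_j^\pm$ with probability $(1-\gamma)(1\pm\beta\sigma_j)/(2k)$.
- Every other pair at a candidate state leads to the sink.

The reward is 1 on the leaves and 0 elsewhere. Fix an action $a_1$. Let $h_j$ equal $+1$ at $l_j^+$ and at $(u_j,a_1)$. Let it equal $-1$ at $l_j^-$ and at $(u_j,a)$ for $a\ne a_1$, and 0 elsewhere. Put
$$m^*=\frac{\gamma^2}{2(1+\gamma)}\in\Big[\frac1{12},\frac14\Big].$$
For each $\xi\in\{\pm1\}^k$, impose the constraint
$$c_\xi=\frac12+\frac14\Big(\sum_j\xi_jh_j-\chi r\Big)\in[0,1]^{\mathcal X},\qquad b_\xi=H\Big(\frac12-\frac{\chi m^*}4\Big).$$
Repeat constraints if $2^k<K$. The rewards and constraints do not depend on $(x^*,\sigma)$.

**Optimal policies.** For a policy $\pi$, let $m=\langle r,\mu^\pi\rangle$. The flow equations give
$$m=\gamma\mu^\pi(x^*),\qquad \mu^\pi(x^*)\le\frac{\gamma(1-\gamma)}2+\gamma^2\mu^\pi(x^*).$$
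Hence $m\le m^*$. Always playing $a^*$ at $s^*$ gives $m=m^*$, and never playing it gives $m=0$. The leaf $l_j^\pm$ has mass $m(1\pm\beta\sigma_j)/(2k)$, and $u_j$ has mass $\gamma/(2k)$.

Define $d_j=\mu^\pi(u_j,a_1)-\sum_{a\ne a_1}\mu^\pi(u_j,a)$. Trajectories through $u_j$ never visit $s^*$, so $d_j$ depends on $\pi$ but not on $\sigma$. The policy can give each $d_j$ any value in $[-\gamma/(2k),\gamma/(2k)]$, independently of $m$. Minimizing over $\xi$ gives
$$G(\mu^\pi)=\frac{\chi(m^*-m)-I}4,\qquad I=\sum_j\Big|\frac{m\beta\sigma_j}k+d_j\Big|. \tag{17}$$
Since $m^*\beta\le\gamma/2$, the value $I=0$ is attainable both with $m=m^*$ and with $m=0$. So every instance has $V_r^*(\rho)=Hm^*$ and Slater constant $H\chi m^*/4$.

For part (i), take $\chi=1$ and $\iota=5\varepsilon/H$. For part (ii), take $\chi=4\zeta/(Hm^*)\le48\zeta/H\le1$ and $\iota=\chi\varepsilon/H$. In both cases set $\beta=200\iota\le1/2$.

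**A successful policy reveals $\sigma$.** A successful output has $m\ge m^*-\varepsilon/H\ge1/24$. By (17), it also has $I\le\iota$. Define $\hat\sigma_j=-1$ if $d_j\ge0$, and $\hat\sigma_j=+1$ otherwise. This estimator is a function of the output policy alone.

Every coordinate with $\hat\sigma_j\ne\sigma_j$ contributes at least $m\beta/k$ to $I$. On success, the fraction of wrong coordinates is therefore at most $24\iota/\beta=0.12$. Its expectation is at most $0.12+0.25=0.37$ for every $\sigma$.

**Counting queries.** Fix $x^*$, and let $\mathbb P_\sigma$ be the joint law of the samples and the algorithm's randomness. We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). It states that, for some $\sigma$, the expected fraction of wrong coordinates is at least $\frac12(1-\max\mathrm{TV}(\mathbb P_{\sigma'},\mathbb P_{\sigma''}))$. The maximum is over pairs that differ in one coordinate.

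Some such pair thus has total variation distance at least $0.26$. By Pinsker's inequality, its KL divergence is at least $2(0.26)^2>1/8$. The two instances differ only at $x^*$, where each query contributes
$$\frac\beta{kH}\log\frac{1+\beta}{1-\beta}\le\frac{4\beta^2}{kH}$$
to the divergence. So the expected number of queries at $x^*$ is at least $kH/(32\beta^2)$.

For a nonadaptive algorithm, the law of the query counts is the same in all instances. The bound therefore holds simultaneously at each of the at least $SA/2$ candidate pairs, and the expected total is at least $SAkH/(64\beta^2)$. Substituting $\beta=1000\varepsilon/H$ gives (i). Substituting $\beta\le9600\zeta\varepsilon/H^2$ gives (ii). ∎

## F Estimating $\zeta$

We use the halving scheme of Vaswani et al. (2022), with Algorithm 1 as the estimator.

**Proposition 10.** *Suppose $\zeta>0$. There is a procedure that, with probability at least $1-\delta$, returns $\hat\zeta\in[\zeta/2,\zeta]$ after*
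$$O\!\left(\frac{H^3}{\zeta^2}\Big[SA\log\frac{\log(12H/\zeta)}\delta+S\log(3H)\Big]\right)$$
*queries.*

*Proof.* For $k=1,2,\dots$, put $\alpha_k=2^{-k}$ and run Algorithm 1 on $(G,\Delta_{\mathcal X},\alpha_k,\delta/(2k^2))$. Compute $E_k=G(\bar\mu)-\hat R$. Stop as soon as $E_k\ge5\alpha_k$, and return $\hat\zeta=H(E_k-2\alpha_k)$.

With probability at least $1-\delta$, (7) holds in all runs. Here $F^*=\zeta/H$, so $E_k\ge\zeta/H-\alpha_k$. By Lemma 4 and (7), $G(\bar\mu)\le G(\mu^{\hat\pi})+\hat R+2\alpha_k$, so $E_k\le\zeta/H+2\alpha_k$. At the stopping time, these bounds give
$$\hat\zeta\le\zeta\le\hat\zeta+3H\alpha_k\le2\hat\zeta.$$
The procedure stops no later than the first $k$ with $6\alpha_k\le\zeta/H$. The costs of the runs grow geometrically, so their sum is of the order of the cost of that run. ∎
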